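# Unbiased Smoothing using Coupled PIMH: a Short Proof of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the smoothing estimators that Middleton, Deligiannidis, Doucet and Jacob obtained by coupling two Particle Independent Metropolis–Hastings (PIMH) chains. Their main result is that these estimators are unbiased, with finite variance and finite expected cost, when the incremental weights are bounded. We give a short, self-contained proof. Path by path, the estimator equals an average along a stationary chain plus the difference of two identically distributed random variables. One elementary bound shows that these variables are square integrable, and no convergence result for Markov chains is needed. The original assumption of a moment of order $2+\eta$, bounded uniformly over the iterations, is replaced by a second moment for a single run of the particle filter.

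## 1 Introduction

### 1.1 Smoothing, problem statement and review

Let $(X_t)_{t\ge1}$ be a latent Markov process on $\mathsf X\subseteq\mathbb R^{d_x}$, with initial density $\mu$ and transition density $f$, observed through a density $g$. Observations $y_{1:T}$ determine the smoothing density

$$
\pi(x_{1:T})=\frac{1}{p(y_{1:T})}\,\mu(x_1)g(y_1|x_1)\prod_{t=2}^T f(x_t|x_{t-1})g(y_t|x_t).
$$

The problem is to estimate, without bias, the expectation $\pi(h)$ of a $\pi$-integrable function $h$.

Middleton et al. [11] solved it by applying the debiasing method of [7, 8] to PIMH [1]. The proof of their main result [11, Proposition 7] combines an extended-target construction and a uniform ergodicity theorem from [1], a drift criterion for meeting times [8, Proposition 3.4], and a general theorem on telescoping estimators [8, Proposition 3.1]. Related validity results appear in [2, 5, 6, 12, 13].

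We give a direct proof in Section 2 and compare it with these works in Section 3. Several of its ingredients are known.

- Glynn and Rhee [7] construct lagged chains from common random maps.
- The common-draws coupling of independence samplers goes back at least to [9]. The minorization given by bounded weights is in [10], and the resulting coalescence is used for perfect simulation in [3].
- Sums of differences along coupled chains are used in [6] to solve the Poisson equation and to recover the estimators of [7, 8].
- Vanetti and Doucet [14] interpret the bias correction, for large lags, as a comparison with an approximately stationary chain.

Our contribution is to reduce the result to the exact identity (6) and the bound (5).

### 1.2 Particle filters

A Particle Filter (PF) with $N$ particles and proposal densities $q_t$ uses the incremental weights

$$
w_1(x_1)=\frac{\mu(x_1)g(y_1|x_1)}{q_1(x_1)},\qquad
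w_t(x_{t-1},x_t)=\frac{f(x_t|x_{t-1})g(y_t|x_t)}{q_t(x_t|x_{t-1})},
$$

which are taken to be positive, as in [11]. It starts from independent draws $X_1^i\sim q_1$. At time $t\ge2$ it samples ancestors $A_{t-1}^{1:N}$, draws $X_t^i\sim q_t(\cdot|X_{t-1}^{A_{t-1}^i})$, and appends $X_t^i$ to the path of its ancestor to form $X_{1:t}^i$. Writing $w_t^i$ for the incremental weight of particle $i$, we set

$$
W_t^i=\frac{w_t^i}{\sum_{j=1}^N w_t^j},\qquad
p_N(y_{1:t})=\prod_{s=1}^t\frac1N\sum_{i=1}^N w_s^i .
$$

Resampling is called unbiased if, given the past, the expected number of indices $i$ with $A_{t-1}^i=j$ is $NW_{t-1}^j$. At the end, an index $J$ is drawn with probabilities $W_T^{1:N}$.

Let $u$ denote the whole output of a run, including $J$. Let $\bar q$ be its law, and write $\omega(u)=p_N(y_{1:T})>0$. Throughout, $\varphi$ is either of the two functions

$$
\varphi(u)=h(X_{1:T}^J)\qquad\text{or}\qquad\varphi(u)=\sum_{i=1}^N W_T^i\,h(X_{1:T}^i). \tag{1}
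$$

The following property is classical [4, Section 7.4.1]. Its short proof is included in Appendix A.1.

**Proposition 1.** *If resampling is unbiased, then $\bar\pi(\mathrm du):=\omega(u)\bar q(\mathrm du)/p(y_{1:T})$ is a probability measure, and $\bar\pi(\varphi)=\pi(h)$.*

### 1.3 PIMH as a random map

Let $(\xi_n,\mathfrak u_n)_{n\ge0}$ be independent with law $\bar q\otimes\mathcal U[0,1]$. A step of PIMH applies the map

$$
F_n(u)=\begin{cases}\xi_n&\text{if }\mathfrak u_n\,\omega(u)\le\omega(\xi_n)\quad\text{(acceptance)},\\ u&\text{otherwise.}\end{cases}
$$

This step preserves $\bar\pi$, by the usual symmetry argument. Let $V\sim\bar\pi$ be independent of $(\xi_n,\mathfrak u_n)$. Then

$$
\mathbb P[V\in\mathrm dv,\ \xi_n\in\mathrm dv',\ \text{acceptance}]
=\frac{\min\{\omega(v),\omega(v')\}}{p(y_{1:T})}\,\bar q(\mathrm dv)\,\bar q(\mathrm dv')
$$

is symmetric in $(v,v')$. Replacing $V$ by $\xi_n$ on the acceptance event therefore leaves its law unchanged:

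$$
F_n(V)\sim\bar\pi. \tag{2}
$$

## 2 Methodology

### 2.1 Coupled PIMH

In this notation, the two chains of [11, Algorithm 3] are

$$
U^{(0)}=\xi_0,\quad U^{(n)}=F_n(U^{(n-1)}),\qquad\qquad
\tilde U^{(0)}=\xi_1,\quad\tilde U^{(n)}=F_{n+1}(\tilde U^{(n-1)}),
$$

for $n\ge1$. The meeting time $\tau$ is the first $n\ge1$ such that both chains accept $\xi_n$, where the second chain accepts $\xi_1$ by convention. Thus $U^{(n)}=\tilde U^{(n-1)}$ for all $n\ge\tau$. For integers $0\le k\le m$, the estimator is

$$
H_{k:m}=\frac1{m-k+1}\sum_{l=k}^m H_l,\qquad
H_l=\varphi(U^{(l)})+\sum_{n>l}\big\{\varphi(U^{(n)})-\varphi(\tilde U^{(n-1)})\big\}. \tag{3}
$$

The terms with $n\ge\tau$ vanish, so the cost is $1+\max(m,\tau)$ runs of the PF. The first choice in (1) gives the estimator called $H_{k:m}$ in [11], and the second gives its Rao–Blackwellised version $\bar H_{k:m}$. We treat both at once.

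### 2.2 Validity

**Assumption 2.** *One run of the PF satisfies $\bar q(\varphi^2)<\infty$.*

**Assumption 3.** *Resampling is unbiased, and each $w_t$, $1\le t\le T$, is bounded above by a finite constant $\bar w_t$.*

**Proposition 4.** *Under Assumptions 2 and 3, for all $N\ge1$, all $0\le k\le m$ and either choice in (1), the estimator $H_{k:m}$ has expectation $\pi(h)$, finite variance and finite expected cost.*

The result in [11] requires Assumption 3 and $\sup_{n\ge0}\mathbb E[|\varphi(U^{(n)})|^{2+\eta}]<\infty$ for some $\eta>0$. The case $n=0$ of that condition implies Assumption 2, so Proposition 4 contains their result.

*Proof.* **Cost.** We have $\omega\le M:=\prod_{t=1}^T\bar w_t$. Call an index $n\ge0$ *forced* if $\mathfrak u_nM\le\omega(\xi_n)$. Indices are forced independently, each with probability $\varepsilon=\bar q(\omega)/M>0$. At a forced index, every state accepts $\xi_n$. Hence $\tau$ is at most the first forced index $n\ge1$, and the expected cost is at most $1+m+1/\varepsilon$.

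**A stationary chain.** Draw $\xi_{-1}\sim\bar\pi$ independently of everything else. Set $V^{(-1)}=\xi_{-1}$ and $V^{(n)}=F_n(V^{(n-1)})$ for $n\ge0$. By (2), every $V^{(n)}$ has law $\bar\pi$. For $l\ge0$, define

$$
G_l=\sum_{n\ge l}\big\{\varphi(U^{(n)})-\varphi(V^{(n)})\big\},\qquad
\tilde G_l=\sum_{n\ge l}\big\{\varphi(\tilde U^{(n)})-\varphi(V^{(n+1)})\big\}. \tag{4}
$$

The first series is a function of $\big(V^{(-1)},(\xi_n,\mathfrak u_n)_{n\ge0}\big)$. The second is, term by term, the same function of $\big(V^{(0)},(\xi_{n+1},\mathfrak u_{n+1})_{n\ge0}\big)$. These two inputs have the same law, because $V^{(0)}\sim\bar\pi$ is independent of $(\xi_n,\mathfrak u_n)_{n\ge1}$. So the two series have the same law.

**Second moment.** Let $\sigma\ge0$ be the first forced index. Then $U^{(\sigma)}=V^{(\sigma)}=\xi_\sigma$, so the terms of $G_l$ vanish for $n\ge\sigma$. Before time $\sigma$, both chains take their values among $\xi_{-1},\dots,\xi_{\sigma-1}$. Therefore

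$$
|G_l|\le2\sigma\max_{-1\le j<\sigma}|\varphi(\xi_j)|.
$$

Since $\bar\pi\le\bar q/\varepsilon$, we have $\mathbb E[\varphi(\xi_j)^2]\le K:=\bar q(\varphi^2)/\varepsilon$ for all $j\ge-1$. If $\sigma=n$, no index in $\{0,\dots,n-1\}\setminus\{j\}$ is forced. The latter event is independent of $\xi_j$ and has probability at most $(1-\varepsilon)^{n-1}$, with $0^0=1$. Bounding the maximum of the squares by their sum gives

$$
\mathbb E[G_l^2]\le\sum_{n\ge1}4n^2\sum_{j=-1}^{n-1}\mathbb E\big[\varphi(\xi_j)^2\,\mathbf 1\{\sigma=n\}\big]
\le4K\sum_{n\ge1}n^2(n+1)(1-\varepsilon)^{n-1}<\infty. \tag{5}
$$

**Conclusion.** Almost surely, both series in (4) have finitely many nonzero terms. When we subtract them, every $\varphi(V^{(n)})$ with $n>l$ cancels. Comparing with (3), we obtain

$$
\boxed{\,H_l=\varphi(V^{(l)})+G_l-\tilde G_l\,}. \tag{6}
$$

All three terms on the right are square integrable, and the last two have the same mean. Hence $H_l$ has finite variance, and $\mathbb E[H_l]=\bar\pi(\varphi)=\pi(h)$ by Proposition 1. Averaging over $l=k,\dots,m$ completes the proof. $\square$

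## 3 Analysis

### 3.1 On the moment condition

Under Assumption 3, the moment condition in Proposition 4 cannot be weakened, because it is necessary when $k=m=0$. If index 1 is forced, then $\tau=1$ and $H_{0:0}=\varphi(\xi_0)$. This event has probability $\varepsilon$ and is independent of $\xi_0$, so

$$
\mathbb E[H_{0:0}^2]\ge\varepsilon\,\bar q(\varphi^2).
$$

Thus $H_{0:0}$ is square integrable if and only if the ordinary PF estimate $\varphi(\xi_0)$ is.

### 3.2 Comparison with earlier proofs

Once the invariant law is identified, the proof of [11], with the results it takes from [1, 8] written out, has five steps:

1. Bound the tails of the meeting time.
2. Prove that the law of $U^{(n)}$ converges to $\bar\pi$.
3. Deduce $\mathbb E[\varphi(U^{(n)})]\to\bar\pi(\varphi)$ for unbounded $\varphi$, by uniform integrability.
4. Use Hölder's inequality and the uniform $2+\eta$ moment to show that the truncated estimators converge in $L^2$.
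5. Pass to the limit in the telescoping sum of expectations.

Step 1 can already be done without a drift criterion, using [11, Proposition 8] or [5, Proposition 4.1]. The simplification here concerns the other four steps. Identity (6) removes steps 2, 3 and 5, since the target expectation appears as the mean of a single term. Step 4 becomes the independence bound (5), which needs no extra moment.

The other validity results that we know have different hypotheses.

- The results for Harris chains in [7, Theorems 2 and 3], and for coupled particle MCMC in [13], assume a bounded test function.
- The Poisson equation approach of [6, Theorem 11], also presented in [2], assumes that the initial law has a bounded density with respect to the target. Here that would require $\omega$ to be bounded away from zero, which Assumption 3 does not give.
- The bias removal results of [5] allow unbounded weights, but concern independent particles without resampling [5, Remark 1.1].
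- The bounds of [12] assume a contractive coupling and a Lipschitz test function.

## 4 Discussion

The proof rests on a feature of the coupling in [11]: the second chain is the first chain run on shifted inputs. Its accumulated discrepancy from a stationary chain therefore has the same law as that of the first, and the two cancel in expectation. The chain $V$ and the constant $M$ serve only in the analysis, so the algorithm is unchanged.

The PF enters only through Proposition 1 and the bound $0<\omega\le M$. The proof thus applies to any independence sampler with positive bounded weights that is started from its proposal. Its constants are not intended for tuning, since $\varepsilon$ can be exponentially small in $T$. For that purpose one should use the finer description of the meeting time in [11, Proposition 8 and Section 3], which is neither used nor reproved here.

## References

[1] C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 72(3):269–342, 2010.

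[2] Y. F. Atchadé and P. E. Jacob. Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851, 2024.

[3] J. N. Corcoran and R. L. Tweedie. Perfect sampling from independent Metropolis–Hastings chains. *J. Statist. Plann. Inference*, 104(2):297–314, 2002.

[4] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[5] G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, version of November 2026.

[6] R. Douc, P. E. Jacob, A. Lee and D. Vats. Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691, version of January 2023.

[7] P. W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.*, 51A:377–389, 2014.

[8] P. E. Jacob, J. O'Leary and Y. F. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B*, 82(3):543–600, 2020. Results are numbered as in arXiv:1708.03625.

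[9] J. S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.*, 6:113–119, 1996.

[10] K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.*, 24(1):101–121, 1996.

[11] L. Middleton, G. Deligiannidis, A. Doucet and P. E. Jacob. Unbiased smoothing using particle independent Metropolis–Hastings. *AISTATS*, PMLR 89:2378–2387, 2019. arXiv:1902.01781.

[12] T. P. Papp and S. Power. Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272, 2026.

[13] W. van den Boom, A. Jasra, M. De Iorio, A. Beskos and J. G. Eriksson. Unbiased approximation of posteriors via coupled particle Markov chain Monte Carlo. arXiv:2103.05176, 2021.

[14] P. Vanetti and A. Doucet. Contribution to the discussion of [8]. *J. R. Stat. Soc. B*, 82(3), 2020.

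## A Appendix

### A.1 Proof of Proposition 1

For measurable $\psi\ge0$ on $\mathsf X^t$, put

$$
\gamma_t^N(\psi)=p_N(y_{1:t})\sum_{i=1}^N W_t^i\,\psi(X_{1:t}^i)
=\frac{p_N(y_{1:t-1})}{N}\sum_{i=1}^N w_t^i\,\psi(X_{1:t}^i),
$$

where $p_N(y_{1:0})=1$. For $t\ge2$, define

$$
L_t\psi(x_{1:t-1})=\int f(x_t|x_{t-1})\,g(y_t|x_t)\,\psi(x_{1:t})\,\mathrm dx_t .
$$

We integrate out first the new particles, using $q_tw_t=fg$, and then their ancestors, using unbiased resampling:

$$
\mathbb E[\gamma_t^N(\psi)]
=\mathbb E\bigg[\frac{p_N(y_{1:t-1})}{N}\sum_{i=1}^N L_t\psi\big(X_{1:t-1}^{A_{t-1}^i}\big)\bigg]
=\mathbb E[\gamma_{t-1}^N(L_t\psi)].
$$

Since $\mathbb E[\gamma_1^N(\psi)]=\int\mu(x_1)g(y_1|x_1)\psi(x_1)\,\mathrm dx_1$, iterating gives

$$
\mathbb E[\gamma_T^N(\psi)]=p(y_{1:T})\,\pi(\psi).
$$

Taking $\psi=1$ shows that $\bar\pi$ is a probability measure. Taking the positive and negative parts of $h$ gives $\bar\pi(\varphi)=\pi(h)$ for the second choice in (1). The first choice follows in the same way, because integrating $J$ out of $p_N(y_{1:T})\,\psi(X_{1:T}^J)$ gives $\gamma_T^N(\psi)$. $\square$
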